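# Multiscale Blind Source Separation: A Short Proof of Consistency and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SLAM estimator of Behr, Holmes and Munk separates a noisy linear mixture of step functions with values in a known finite alphabet. Their main theorem gives finite sample guarantees for the mixing weights and for the number, locations and values of the segments of all sources. We show that the theorem is false for the estimator as printed. After correcting the choice of the weight estimate, we prove all of its assertions with the original constants, confidence levels and range of sample sizes. The proof consists of one maximal inequality and two short deterministic lemmas. It also covers the original midpoint rule, once the confidence region is restricted to identifiable weights and its level is recalibrated.

## 1. Introduction

This paper concerns Theorem 2.7 of Behr, Holmes and Munk [1]. We first recall the setting and outline the argument. The results are stated in Section 2, two counterexamples follow in Section 3, and all proofs are in the supplement.

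### 1.1. The statistical blind source separation problem

Let $\mathfrak A=\{a_1<\dots<a_k\}$ be a known alphabet. Let $\mathcal S$ be the set of right-continuous step functions $[0,1)\to\mathfrak A$, and write $K(\cdot)$ for the number of change points. For a known number $m\ge2$ of sources put
$$\Omega(m)=\Big\{w\in\mathbb R^m:\ 0\le w_1\le\dots\le w_m,\ \sum_i w_i=1\Big\}.$$
The unknowns are the weights $\omega\in\Omega(m)$ and the sources $f=(f^1,\dots,f^m)^\top\in\mathcal S^m$. One observes the mixture $g=\omega^\top f$ through
$$Y_j=g(x_j)+\sigma\xi_j,\qquad x_j=(j-1)/n,\quad j=1,\dots,n,$$
where $\sigma>0$ is known and the $\xi_j$ are independent standard normal variables. The maximal intervals on which $f$ is constant are called *segments*. The value of $g$ on a segment is its *level*.

Put $R=(a_k-a_1)/(a_2-a_1)$. Replacing $Y_j$ by $(Y_j-a_1)/(a_2-a_1)$, we assume throughout that
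$$a_1=0,\qquad a_2=1,\qquad a_k=R.$$
All statements below are invariant under this change of units.

### 1.2. Identifiability

The alphabet separation boundary of a weight vector is
$$ASB(w)=\min_{a\ne a'\in\mathfrak A^m}|w^\top a-w^\top a'|.$$
For $\delta>0$ let $\Omega^\delta=\{w\in\Omega(m):ASB(w)\ge\delta\}$. The sources are *separable* if $f$ attains each of the unit vectors $e_1,\dots,e_m$. As in [1], we write $g\in\mathcal M^\delta_\lambda$ if $\omega\in\Omega^\delta$, $f$ is separable, and every segment has length at least $\lambda$. In this case $f$ and $g$ have the same change points.

### 1.3. SLAM and its analysis

SLAM first computes a confidence region for $\omega$ and takes its normalized midpoint as $\hat\omega$. It then fits sources with as few jumps as a multiscale test permits.

Two things can go wrong in the first step. The region may contain a distant vector with $ASB=0$ that reproduces $g$ exactly (Example 3.1). Moreover, the midpoint may be too inaccurate to pass the test on a long segment (Example 3.2). Hence Theorem 2.7 of [1] cannot be proved verbatim. We prove it for any $\hat\omega$ in the region that lies in $\Omega^\delta$ and, among such vectors, needs the fewest jumps. Everything else in the theorem is retained.

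The proof rests on one observation: a constant that the test accepts on an interval is close to the level of every segment that overlaps this interval substantially. The weights are then identified by examining the first wrong coordinate. The change points are found by shifting the true partition slightly to the right and to the left, because every shifted cell must contain an estimated jump.

### 1.4. Related work

The model, the estimator and the constants are from [1]. The identifiability theory is due to Behr and Munk [2], who extend a successive recovery scheme of Diamantaras and Chassioti [5]. Stable versions are Theorem 1.4 of [1] and, for several mixtures, Theorem 2.2 of [3]. Our Lemma S1.3 adapts the induction behind these results to confidence boxes. The model is also treated in the thesis [4], whose text we have not compared. We know of no other proof of the theorem and of no earlier counterexample.

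The multiscale statistic goes back to Dümbgen and Spokoiny [6]. Minimizing the number of jumps under this constraint, and counting disjoint intervals that must each contain a jump, are familiar from Frick, Munk and Sieling [7]. Our tail bound applies a maximal inequality on geometric blocks, a classical device presented systematically in [8].

The argument in [1] combines a stable recovery theorem, a feasibility theorem over an enlarged function class, and a division of all long intervals into three classes. It also imports a tail bound from [9], which it uses above an unspecified constant. We need neither the enlarged class nor the division of intervals, and we use no result of [1]–[9]. The only outside tool in the proof of the main theorem is Doob's inequality: a nonnegative martingale with mean one ever exceeds $y>0$ with probability at most $1/y$.

## 2. Method and theory

### 2.1. Confidence region for the weights

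The letters $I,J$ denote nonempty sets of consecutive indices, identified with their sampling points. Let $\bar Y_I$ be the mean of the data on $I$, and put $\operatorname{pen}(x)=\sqrt{2\ln(en/x)}$. For a step function $\tilde g$ let
$$T_n(Y,\tilde g)=\max_I\Big\{\frac{\sqrt{|I|}\,|\bar Y_I-\tilde g_I|}{\sigma}-\operatorname{pen}(|I|)\Big\},$$
where $I=\{i,\dots,j\}$ ranges over the intervals for which $\tilde g$ is constant on $[x_i,x_j]$, with value $\tilde g_I$.

Let $q_n(\alpha)$ be the $(1-\alpha)$-quantile of $T_n:=T_n(\sigma\xi,0)$. This variable has no atoms and dominates $T_n(Y,g)$. Therefore
$$E_\alpha=\{T_n(Y,g)<q_n(\alpha)\}\quad\text{satisfies}\quad \mathbf P(E_\alpha)\ge1-\alpha. \tag{1}$$

For a threshold $q$ define
$$B(I)=\Big\{c:\ |c-\bar Y_I|\le\sigma\frac{q+\operatorname{pen}(|I|)}{\sqrt{|I|}}\Big\},\qquad D(I)=\bigcap_{J\subset I}B(J).$$
Thus $D(I)$ is the set of constants accepted on $I$.

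Take $q=q_n(\alpha)$ and $\ell=\lfloor n\lambda\rfloor$, so that every segment contains at least $\ell$ sampling points. Algorithm CRW of [1] *retains* a box $B=B(I_1)\times\dots\times B(I_m)$, with sides $B(I_r)=[\underline b_r,\overline b_r]$, if it passes the following rules. The numbering is that of [1].

- **R1, R4.** For all $r$, $D(I_r)\ne\emptyset$ and $|I_r|\ge\ell$.
- **R2.** We have $\overline b_1>0$, $\underline b_1<1/m$ and $\sum_r\overline b_r>1$. For $2\le r\le m$, we have $\underline b_{r-1}<\overline b_r$ and $(m-r+1)\underline b_r<1-\sum_{j<r}\underline b_j$.
- **R3.** Every index lies in some $I$ with $|I|\ge\ell$ such that $w^\top a\in D(I)$ for some $w\in B$ and $a\in\mathfrak A^m$.

This is the version with prior knowledge of $\lambda$, which is the one analyzed in [1]. The region $\mathcal C_{1-\alpha}$ is the union of the retained boxes. None of our arguments changes if $B$ is replaced by $B\cap\Omega(m)$ in R3 and in this union.

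The *midpoint rule* takes the center of the smallest box covering a region and divides it by the sum of its coordinates. In [1], $\hat\omega$ is the result of applying this rule to $\mathcal C_{1-\alpha}$.

### 2.2. Estimation of source functions

For a weight vector $w$ and a second level $\beta$ let
$$\hat K(w)=\min\big\{K(w^\top\tilde f):\ \tilde f\in\mathcal S^m,\ T_n(Y,w^\top\tilde f)\le q_n(\beta)\big\},$$
with $\min\emptyset=\infty$. Let $\mathcal H(w)$ be the set of minimizers. Given $\hat\omega$, SLAM chooses $\hat f\in\mathcal H(\hat\omega)$ by maximum likelihood. Our results hold for every element of $\mathcal H(\hat\omega)$.

The correction is to take $\hat\omega$ from the smaller region
$$\hat{\mathcal C}_{1-\alpha}=\operatorname*{argmin}\big\{\hat K(w):\ w\in\mathcal C_{1-\alpha}\cap\Omega^\delta\big\}. \tag{2}$$
This requires no new prior information, since the levels prescribed in [1] already depend on $\delta$.

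### 2.3. Consistency and rates

The constants of [1] are
$$c_1=\frac{\delta^2}{48600\,\sigma^2m^2R^2},\qquad c_2=\frac{\delta+\sqrt{2\sigma^2\ln(e/\lambda)}}{\sqrt\lambda},$$
$$\alpha_n=\exp(-c_1\ln^2n),\qquad \beta_n=\exp(-75m^2R^2c_1\ln^2n).$$
Further, $N^\star$ is the smallest integer $N\ge2$ with
$$\frac{\sqrt{2\ln(eN/\ln^2N)}}{\ln N}+\frac{\sqrt{6\ln(3e/\lambda)}}{\sqrt{N\lambda}}\le\frac{\delta}{4\sigma}
\qquad\text{and}\qquad c_2\frac{\ln N}{\sqrt N}\le\frac{\delta}{2mR}. \tag{3}$$
Write $\tau^i_j,\hat\tau^i_j,\tau_j,\hat\tau_j$ for the ordered change points of $f^i,\hat f^i,g,\hat\omega^\top\hat f$, respectively. The endpoints $0$ and $1$ are added where needed.

**Theorem 2.1.** *Let $g\in\mathcal M^\delta_\lambda$, $n>N^\star$, $\alpha=\alpha_n$ and $\beta=\beta_n$. With probability at least $1-\exp(-c_1\ln^2n)$ the following holds. The region $\hat{\mathcal C}_{1-\alpha}$ contains $\omega$. For every $\hat\omega\in\hat{\mathcal C}_{1-\alpha}$ the set $\mathcal H(\hat\omega)$ is nonempty, and every $\hat f\in\mathcal H(\hat\omega)$ satisfies, for $i=1,\dots,m$:*

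1. $K(\hat f^i)=K(f^i)$;
2. $\max_j|\hat\tau^i_j-\tau^i_j|\le 2\ln^2(n)/n$;
3. *for all $j$, the value of $\hat f^i$ on $[\hat\tau_j,\hat\tau_{j+1})$ equals that of $f^i$ on $[\tau_j,\tau_{j+1})$;*
4. $|\hat\omega_i-\omega_i|<\dfrac{c_2}{a_2-a_1}\dfrac{\ln n}{\sqrt n}$.

**Remark 2.2.** The proof gives assertion 4 with an extra factor $6/7$. Hence $\hat{\mathcal C}_{1-\alpha_n}$ is a confidence region of level $1-\alpha_n$ that obeys the distance bound claimed in Corollary 2.8 of [1].

The midpoint rule can be kept if the two thresholds are sufficiently far apart.

**Theorem 2.3.** *Let $g\in\mathcal M^\delta_\lambda$, $n>N^\star$ and $\beta=\beta_n$. Let $\hat\omega$ be given by the midpoint rule applied to $\mathcal C_{1-\alpha}\cap\Omega^\delta$. Suppose that $q=\max(q_n(\alpha),0)$ satisfies*
$$q+\frac{20\,mR}{7\sqrt\lambda}\Big(q+2\sqrt{\ln(e/\lambda)}\Big)\le q_n(\beta_n). \tag{4}$$
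*Then, with probability at least $1-\alpha$, the set $\mathcal H(\hat\omega)$ is nonempty and assertions 1–4 hold for all its elements. For fixed $\mathfrak A,m,\sigma,\delta,\lambda$, the level $\alpha=\alpha_n^{\min(1,8\lambda)}$ satisfies (4) for all large $n$.*

## 3. Why the correction is needed

In both examples $\alpha=\alpha_n$ and $\beta=\beta_n$. The claims are proved in Section S1.3.

**Example 3.1 (A spurious weight vector).** Let $m=3$ and $\mathfrak A=\{0,1,u,v\}$, where $1<u<v$ are algebraically independent over $\mathbb Q$. With $S=2+u+2v$ put
$$\omega=(1,\,1+u,\,2v)/S,\qquad \tilde\omega=(1,\,1,\,u+2v)/S.$$
Define $f$ and $\tilde f$ on five consecutive intervals of length $\lambda=1/5$ as follows.

| interval | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $f$ | $e_1$ | $e_2$ | $e_1$ | $e_3$ | $(u,0,1)$ |
| $\tilde f$ | $e_1$ | $(1,u,0)$ | $e_2$ | $(v,v,0)$ | $e_3$ |
| $S\,\omega^\top f=S\,\tilde\omega^\top\tilde f$ | $1$ | $1+u$ | $1$ | $2v$ | $u+2v$ |

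Then $\delta=ASB(\omega)>0$, so $g=\omega^\top f\in\mathcal M^\delta_\lambda$. Yet the estimator $\hat\omega$ of [1] converges in probability to $(\omega+\tilde\omega)/2\ne\omega$. Assertion 4 therefore fails with probability tending to one.

The corresponding gap in [1] is in the proof of its Theorem S1.2. There, stable recovery is applied to $\hat\omega^\top\hat f$, although $\hat\omega$ need not lie in $\Omega^\delta$.

**Example 3.2 (The midpoint on a long segment).** Let $m=2$, $\mathfrak A=\{0,1\}$, $\omega=(1/3,2/3)$, $\delta=1/4$, $\sigma=1$ and $\lambda=10^{-5}$. Let $f=e_1$ on $[0,1-\lambda)$ and $f=e_2$ on $[1-\lambda,1)$. Apply the midpoint rule to $\mathcal C_{1-\alpha_n}\cap\Omega^\delta$. For all large multiples $n$ of $10^5$, the probability that assertions 1–3 all hold is less than $1-\alpha_n$.

Thus intersecting with $\Omega^\delta$ does not by itself restore the theorem. The corresponding gap in [1] is in the proof of its Theorem S1.1, where $\sqrt{|I|}$ is bounded above by $\sqrt{n\lambda}$ for intervals with $|I|\ge n\lambda$.

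## 4. Conclusion and discussion

The guarantees announced in [1] hold with their original constants once the weights are chosen according to (2). Apart from a bound on one quantile, the proof is deterministic on the event (1).

We do not claim that (2) is as cheap to compute as a midpoint. Theorem 2.3 avoids the minimization over the weights, at the price of a confidence level that depends on $\lambda$. Example 3.2 shows that the original level cannot be kept for all $\lambda$ with that rule.

---

# Supplement

## S1. Proofs

Throughout, $g\in\mathcal M^\delta_\lambda$ and $n>N^\star$. Put
$$L=\ln n,\qquad t=\frac{\delta L}{\sigma},\qquad \varepsilon_n=\frac{c_2L}{\sqrt n}.$$
We work with a short length $d=\lfloor2L^2\rfloor$ and a long length $h=0.49\,n\lambda$. For a number $q\in[0,0.3t]$, which will be an upper bound for the thresholds in use, put
$$\rho(x)=\sigma\frac{q+\operatorname{pen}(x)}{\sqrt x},\qquad \varepsilon=2\rho(h).$$
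The function $\rho$ is decreasing on $(0,n]$. Except in Section S1.2 we take $q=0.3t$.

### S1.1. Proof of Theorem 2.1

The first lemma contains all the probability theory and all the numerical constants.

**Lemma S1.1.** *We have $q_n(\alpha_n)\le q_n(\beta_n)\le0.3t$, and*
$$\min(\ell/2,\ \ell-2d)\ge h,\qquad \varepsilon\le\tfrac67\varepsilon_n,\qquad mR\,\varepsilon\le\tfrac37\delta,\qquad 2\rho(d)+\varepsilon<\delta. \tag{5}$$

*Proof.* Put $p=\sqrt{2\ln(e/\lambda)}$ and $P=\operatorname{pen}(L^2)$. Since $4\ln L\le L+2$, we have $P^2=2L+2-4\ln L\ge L$.

The second condition in (3) forces $\ln N^\star/\sqrt{N^\star}\le1/4$, hence $N^\star>e^5$. On this range $L/\sqrt n$ decreases in $n$. So does $P/L$, whose derivative in $L$ has the sign of $4\ln L-L-4$. Therefore (3) gives
$$L>5,\qquad P\le t/4,\qquad \varepsilon_n=\frac{\sigma(t+Lp)}{\sqrt{n\lambda}}\le\frac{\delta}{2mR}\le\frac\delta4 .$$
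In particular $n\lambda\ge16L^2>400$, which yields the first inequality in (5).

Since $p^2\ge2$, we have $\operatorname{pen}(h)^2=p^2+2\ln(1/0.49)\le2p^2$. Hence
$$\varepsilon\le\frac{2\sigma(0.3t+\sqrt2\,p)}{0.7\sqrt{n\lambda}}\le\frac67\varepsilon_n\le\frac{3\delta}{7mR}\le\frac3{14}\delta .$$
Since $d>(1.4L)^2$, also
$$2\rho(d)<\frac{2\sigma(0.3t+0.25t)}{1.4L}=\frac{11}{14}\delta .$$
This proves (5).

For the quantiles put $x=0.3t+\sqrt2$. Fix a left endpoint, a sign and a power $H$ of $4$. Let $S_s$ be the signed sum of the $s$ noise variables starting at that endpoint, and let $\theta=2x/(3\sqrt H)$. If $S_s>x\sqrt s$ for some $s=y^2H$ with $1\le y\le2$, then
$$\theta S_s-\theta^2s/2>\tfrac29x^2\,y(3-y)\ge\tfrac49x^2 .$$
By Doob's inequality for the martingale $\exp(\theta S_s-\theta^2s/2)$, this has probability at most $e^{-4x^2/9}$. At most $L$ blocks $[H,4H]$ are needed to cover $[1,n]$, and $\operatorname{pen}(|I|)\ge\sqrt2$. Thus
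$$\mathbf P(T_n>0.3t)\le2nL\,e^{-4x^2/9}.$$

It remains to compare this with $\beta_n=e^{-t^2/648}$. From $L\le P^2$, $\ln P\le P/e$ and $t\ge4P$ we get
$$\ln(2nL)=\tfrac12P^2+3\ln L+\ln2-1\le0.5P^2+2.21P-0.3,$$
$$\tfrac49x^2-t^2/648\ge0.615P^2+1.5P+0.88 .$$
The difference of the right-hand sides is $0.115P^2-0.71P+1.18$, which is positive because its discriminant is negative. So $q_n(\beta_n)\le0.3t$. Finally, $q_n(\alpha_n)\le q_n(\beta_n)$ because $\alpha_n\ge\beta_n$. $\square$

Everything else is deterministic. Suppose that $E_\alpha$ holds with $q_n(\alpha)\le q$, and let $c\in D(I)$ at some threshold not exceeding $q$. We use two facts.

**(A)** *If $I$ shares at least $x>0$ points with a segment of level $\gamma$, then $|c-\gamma|\le2\rho(x)$.*

Indeed, the shared points form an interval $J$, and both $c$ and $\gamma$ lie within $\rho(|J|)$ of $\bar Y_J$.

**(B)** *$I$ cannot share at least $h$ points with one segment and at least $d$ points with an adjacent one.*

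Otherwise, by (A) and (5), the two levels would differ by at most $\varepsilon+2\rho(d)<\delta$.

Next we record the coverage property for which the rules were designed in [1].

**Remark S1.2 (Coverage).** Suppose that $E_\alpha$ holds. Let $g=w^\top\tilde f$ be any representation in which $w\in\Omega(m)$ and $\tilde f$ is separable with segments of length at least $\lambda$. For each $r$ choose $I_r$, with $|I_r|\ge\ell$, inside a segment on which $\tilde f=e_r$. Then $w_r\in D(I_r)$, so R1 and R4 hold. The vector $w$ is an interior point of $\prod_rB(I_r)$ and lies in $\Omega(m)$, which gives R2. Taking for $I$ the segments of $\tilde f$ gives R3. So this box is retained, and $w\in\mathcal C_{1-\alpha}$.

**Lemma S1.3 (Weights).** *Suppose that $E_\alpha$ holds and $q_n(\alpha)\le q$. Let $B=\prod_rB(I_r)$ be a retained box.*

*(i) Each $I_r$ shares at least $h$ points with some segment. If $\gamma_r$ is the level of this segment, then $B(I_r)\subset[\gamma_r-2\varepsilon,\gamma_r+2\varepsilon]$.*

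*(ii) If $B$ contains a vector $v\in\Omega^\delta$, then $\gamma_r=\omega_r$ for all $r$. In particular $\|v-\omega\|_\infty\le2\varepsilon$.*

*Proof.* (i) Any $\ell$ consecutive points meet at most two segments, so $I_r$ shares at least $\ell/2\ge h$ points with one segment. By (A), a point of $D(I_r)\subset B(I_r)$ is within $\varepsilon$ of its level. The length of $B(I_r)$ is at most $\varepsilon$.

(ii) Suppose not, and let $r$ be the first index with $\gamma_r\ne\omega_r$. Call $a\in\mathfrak A^m$ *low* if its coordinates $r,\dots,m$ vanish. A low vector differs from $e_r$. By (i) and (5),
$$|w^\top a-\omega^\top a|\le2(m-1)R\,\varepsilon<\delta-2\varepsilon\qquad\text{for all } w\in B\text{ and all low } a. \tag{6}$$

Suppose first that $\gamma_r<\omega_r$, and write $\gamma_r=\omega^\top a$. Nonzero letters are at least $1$ and the weights are ordered, so $a$ is low. Then (6) and $|\gamma_r-v_r|\le2\varepsilon$ give $|v^\top a-v^\top e_r|<\delta$. This contradicts $v\in\Omega^\delta$.

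Suppose next that $\gamma_r>\omega_r$, so that $\gamma_r\ge\omega_r+\delta$. Apply R3 to a median index of a segment on which $f=e_r$. The resulting interval shares at least $\ell/2$ points with that segment. By (A) there are $w\in B$ and $a\in\mathfrak A^m$ with
$$|w^\top a-\omega_r|\le\varepsilon .$$
For $j\ge r$, the inequalities $v_j\ge v_r$ and $4\varepsilon<\delta$ give $\gamma_j\ge\gamma_r-4\varepsilon>\omega_r$. Hence $\gamma_j\ge\omega_r+\delta$, and so $w_j>\omega_r+\varepsilon$. For $j<r$ we have $w_j\ge\omega_j-2\varepsilon>0$, since $\omega_j\ge\delta$. Therefore $a$ is low, and (6) gives $|\omega^\top a-\omega^\top e_r|<\delta$. This contradicts $\omega\in\Omega^\delta$. $\square$

If $w\in\Omega(m)$ and $\|w-\omega\|_1\le2m\varepsilon$, then for all $a\in\mathfrak A^m$
$$|(w-\omega)^\top a|=\big|(w-\omega)^\top(a-\tfrac R2\mathbf 1)\big|\le mR\,\varepsilon<\delta/2. \tag{7}$$
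In particular $a\mapsto w^\top a$ is injective, so $\tilde f$ and $w^\top\tilde f$ have the same change points for every $\tilde f\in\mathcal S^m$.

**Lemma S1.4 (Sources).** *Suppose that $E_\alpha$ holds and $q_n(\alpha),q_n(\beta)\le q$. Let $\hat\omega\in\Omega(m)$ satisfy $\|\hat\omega-\omega\|_1\le2m\varepsilon$ and $\hat K(\hat\omega)\le K(g)$. Then $\hat K(\hat\omega)=K(g)$, and assertions 1–4 hold for every $\hat f\in\mathcal H(\hat\omega)$.*

*Proof.* Put $\hat g=\hat\omega^\top\hat f$, $K=K(g)$ and $s=d/n$. Consider the $K$ disjoint windows
$$[\tau_{j-1}+s,\ \tau_j+s),\qquad j=1,\dots,K.$$
Each shares at least $\ell-d\ge h$ points with one segment and $d$ points with the next. By (B), $\hat g$ jumps in the interior of each window. As it has at most $K$ jumps, it has exactly $K$, and $\hat\tau_j<\tau_j+s$. The windows $[\tau_j-s,\tau_{j+1}-s)$ give $\hat\tau_j>\tau_j-s$ in the same way. Thus
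$$|\hat\tau_j-\tau_j|<s\le2L^2/n .$$

Consequently the $j$th segments of $\hat f$ and $f$ share at least $\ell-2d\ge h$ points. Let $\hat a,a\in\mathfrak A^m$ be the respective values on them. By (A),
$$|\hat\omega^\top\hat a-\omega^\top a|\le\varepsilon. \tag{8}$$
With (7) this gives $|\omega^\top\hat a-\omega^\top a|<\delta/2+\varepsilon<\delta$, so $\hat a=a$.

Hence $\hat f$ and $f$ run through the same sequence of values. In particular, $\hat f^i$ jumps at $\hat\tau_j$ exactly when $f^i$ jumps at $\tau_j$. This proves assertions 1–3. On a segment with $a=e_i$, (8) reads $|\hat\omega_i-\omega_i|\le\varepsilon\le\frac67\varepsilon_n$, which proves assertion 4. $\square$

*Proof of Theorem 2.1.* Work on $E_{\alpha_n}$, which has probability at least $1-\alpha_n$. By Lemma S1.1 both thresholds are at most $q=0.3t$. By Remark S1.2, $\omega\in\mathcal C_{1-\alpha_n}\cap\Omega^\delta$. Since $T_n(Y,g)\le q_n(\beta_n)$, we have $\hat K(\omega)\le K(g)$.

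Every $\hat\omega\in\hat{\mathcal C}_{1-\alpha_n}$ therefore satisfies $\hat K(\hat\omega)\le K(g)$, so $\mathcal H(\hat\omega)\neq\emptyset$. By Lemma S1.3 it also satisfies $\|\hat\omega-\omega\|_1\le2m\varepsilon$. Lemma S1.4 gives assertions 1–4. It also shows that the minimum in (2) equals $K(g)$, so $\omega$ attains it. $\square$

### S1.2. Proof of Theorem 2.3

Work on $E_\alpha$, and first define $\varepsilon$ with $q=\max(q_n(\alpha),0)$. By (4) and Lemma S1.1, $q\le q_n(\beta_n)\le0.3t$.

By Remark S1.2 and Lemma S1.3, the set $\mathcal C_{1-\alpha}\cap\Omega^\delta$ contains $\omega$ and lies in $\omega+[-2\varepsilon,2\varepsilon]^m$. The center $u$ of its covering box is therefore nonnegative and ordered, with $\|u-\omega\|_\infty\le\varepsilon$. Since $\|\hat\omega-u\|_1=|1-\sum_iu_i|\le m\varepsilon$, we obtain $\hat\omega\in\Omega(m)$ and $\|\hat\omega-\omega\|_1\le2m\varepsilon$.

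By (7), $\hat\omega^\top f$ has the same change points as $g$ and differs from it by at most $mR\,\varepsilon$. Using $\operatorname{pen}(h)\le2\sqrt{\ln(e/\lambda)}$ and (4), we find
$$T_n(Y,\hat\omega^\top f)\le q+\frac{\sqrt n}{\sigma}\,mR\,\varepsilon\le q_n(\beta_n).$$
So $\hat K(\hat\omega)\le K(g)$. Now apply Lemma S1.4 with $q=0.3t$, which only enlarges $\varepsilon$.

For the last claim, let $Z$ be standard normal and $x\ge0$. The interval $I=\{1,\dots,n\}$ and a union bound give, respectively,
$$\mathbf P(|Z|>x+\sqrt2)\le\mathbf P(T_n>x)\le2n^2e^{-x^2/2}. \tag{9}$$
Hence, for fixed $c>0$,
$$q_n(e^{-cL^2})=(1+o(1))\sqrt{2c}\,L. \tag{10}$$
Let $\kappa=\min(1,8\lambda)$ and $\alpha=\alpha_n^\kappa$. The ratio of the left side of (4) to the right side tends to
$$\frac{1}{\sqrt{75}}\Big(\frac{\sqrt\kappa}{mR}+\frac{20}7\sqrt{\frac\kappa\lambda}\Big)\le\frac{\frac12+\frac{20}7\sqrt8}{\sqrt{75}}<1. \qquad\square$$

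### S1.3. Proofs for Section 3

*Example 3.1.* To see that $ASB(\omega)>0$, suppose that
$$y_1+(1+u)y_2+2v\,y_3=0,$$
where each $y_i$ is a difference of two letters. This is a polynomial identity in $u,v$, and each $y_i$ is affine with coefficients in $\{0,\pm1\}$. The coefficients of $u^2$, $v^2$ and $uv$ show that $y_2$ and $y_3$ are constants. The coefficient of $v$ then gives $y_3=0$. Since $\pm(1+u)$ is not a difference of letters, $y_2=y_1=0$.

Work on $E_{\alpha_n}$, whose probability tends to one. By Remark S1.2, both $\omega$ and $\tilde\omega$ lie in $\mathcal C_{1-\alpha_n}$. By Lemma S1.3(i), every retained box lies within $2\varepsilon\to0$ of a triple of levels. There are finitely many triples, so for large $n$ rule R2 forces this triple to be ordered and to sum to one.

The only ordered triples from $\{1,\,1+u,\,2v,\,u+2v\}$ with sum $S$ are $S\omega$ and $S\tilde\omega$. Thus $\mathcal C_{1-\alpha_n}$ contains $\{\omega,\tilde\omega\}$ and lies within $2\varepsilon$ of this set. Its normalized midpoint tends to $(\omega+\tilde\omega)/2$. $\square$

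*Example 3.2.* Put $Q=q_n(\alpha_n)$ and $z=Q/\sqrt\ell$. By (10), $Q\sim\sqrt{2c_1}\,L$ and $q_n(\beta_n)\sim\sqrt{300}\,Q$. Let $\mu\in\mathbb R^n$ equal $z/2$ on the last $\ell$ indices and $0$ elsewhere, so that $\|\mu\|_2=Q/2$.

The set $G=\{y:T_n(y,0)\le3\sqrt L\}$ is symmetric. By (9), its standard Gaussian measure tends to one. Let $F=\{\xi-\mu\in G\}$. For large $n$, a change of variables gives
$$\mathbf P(F)=e^{-Q^2/8}\,\mathbf E\big[\cosh(\mu^\top\xi)\,\mathbf 1_{\{\xi\in G\}}\big]\ge\tfrac12e^{-Q^2/8}=\alpha_n^{1/4+o(1)}>\alpha_n .$$
It suffices to show that assertions 1–3 cannot all hold on $F$. The error terms below are uniform on $F$.

On $F$ we have $T_n(Y,g)\le Q/2+3\sqrt L<Q$, so $E_{\alpha_n}$ holds. Also, $\xi-\mu$ has mean $o(z)$ on every $I$ with $|I|\ge\ell$. Consider a retained box that meets $\Omega^\delta$. By Lemma S1.3 and (B), $I_r$ has fewer than $d$ points outside the $r$th segment. Since $d/\ell=o(z)$, the two sides of the box have centers
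$$\tfrac13+o(z)\qquad\text{and}\qquad\tfrac23+\tfrac z2+o(z),$$
and half-widths at most $z+o(z)$. These half-widths are attained by the box built from the first $\ell$ and the last $\ell$ indices, which is retained by Remark S1.2.

The set $\Omega^\delta$ contains a neighborhood of $\omega$ in the line $w_1+w_2=1$. Therefore the extreme values of $w_1$ on $\mathcal C_{1-\alpha_n}\cap\Omega^\delta$ are $\frac13-z+o(z)$ and $\frac13+\frac z2+o(z)$. This gives $\hat\omega_1=\frac13-\frac z4+o(z)$.

If assertions 1–3 held, then $\hat f=e_1$ on $[0,1/2]$. The first $n/2$ observations would give
$$T_n(Y,\hat\omega^\top\hat f)\ge(1+o(1))\sqrt{\frac n2}\,\frac z4=(1+o(1))\frac{Q}{\sqrt{32\lambda}}>50\,Q>q_n(\beta_n).$$
This contradicts $\hat f\in\mathcal H(\hat\omega)$. $\square$
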